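\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\DeclareMathOperator{\bias}{Bias}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand*\dif{\mathop{}\!\mathrm{d}}

\begin{document}
\title{The Dispersal of Negative Bias Under Mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Because bias is conserved, a search algorithm that beats uniform sampling on
some targets must lose on others. We ask how few targets can be made to carry
the loss when the algorithm mutates every point it queries, as genetic
algorithms do. An unconstrained algorithm can beat chance by a factor
$1+\varepsilon$ on all but about an $\varepsilon$ proportion of the search
space. We show that mutation of any fixed strength forces a polynomially larger
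sacrifice, whatever the dimension, selection rule, or crossover operator. For
Gaussian mutation of strength $\sigma$, the least possible sacrifice is
$\varepsilon^{\sigma/\artanh\sigma+o(1)}$. For bit-flip mutation, the same
exponent is exact for searches on long strings that are symmetric within a
fixed number of blocks, and a smaller polynomial improvement holds for all
searches. In analytic terms, these results complement Talagrand's convolution
inequality: noise improves Markov's inequality by a logarithmic factor far
above the mean, but by a power just above it.
\end{abstract}

\section{Introduction}

Suppose you water a garden from a single barrel, and you would like nearly
every plant to receive one percent more than an even share. With a watering can
this is easy. You choose about one plant in a hundred, give it nothing, and
divide its water among the rest. Now suppose that you must use a sprinkler. You
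may aim it wherever you like, but the spray scatters. Keeping one corner dry
also deprives the plants around it, and watering those plants wets the corner
again. How much of the garden must you now give up?

Search algorithms face the same problem. Monta\~nez et al.~\cite{futility}
showed that bias, the advantage of an algorithm over uniform sampling, sums to
zero across targets. Their Famine of Applicable Targets implies that an
algorithm must fail to beat chance by a factor $1+\varepsilon$ on at least a
proportion $\varepsilon/(1+\varepsilon)$ of targets. For single-element targets
the watering can attains this bound. Their first example of a search algorithm,
however, is the genetic algorithm, which resembles the sprinkler. It may choose
its parents in any way, but it mutates each offspring before evaluating it.

We show that such an algorithm cannot confine its losses to so few targets.
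For Gaussian mutation of strength $\sigma$, it must sacrifice a proportion
$\varepsilon^{1/\kappa+o(1)}$ of the space, where
\[
  \kappa=\frac{\artanh\sigma}{\sigma}
        =1+\frac{\sigma^2}{3}+\frac{\sigma^4}{5}+\cdots .
\]
This holds uniformly in the dimension and is attained in dimension one. For
bit-flip mutation we place the corresponding exponent between
$1+(\kappa-1)/15$ and $\kappa$, and show that it equals $\kappa$ for
block-symmetric searches. We do not determine it for general searches on bit
strings.

\section{Related Work}

Schaffer~\cite{schaffer} and Wolpert and Macready~\cite{nfl} showed that gains
on some problems are offset by losses on others. Monta\~nez~\cite{fof} bounded
the proportion of favorable problems, and Monta\~nez et al.~\cite{futility}
proved the conservation and famine theorems from which we start. Sam et
al.~\cite{sam} carried results of this kind to other success metrics, and Lauw
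et al.~\cite{lauw} related bias to expressivity. These works allow arbitrary
sampling distributions. We ask what more is true when the last step of sampling
is mutation.

The closest mathematical work concerns Talagrand's convolution
conjecture~\cite{talagrand}. It asserts that a probability density smoothed by
noise exceeds a large level $\lambda$ only on a set of measure
$O(1/(\lambda\sqrt{\log\lambda}))$. Eldan and Lee~\cite{eldanlee} and
Lehec~\cite{lehec16} proved the Gaussian case. Chen~\cite{chen} proved the
Boolean case up to a power of $\log\log\lambda$, which Lu, Guo and
Fang~\cite{lgf} removed, and Marsh~\cite{marsh} treats other finite product
spaces. In our language, these results govern large biases toward few targets.
We study small biases toward almost all targets, where $\lambda$ is near $1$
and those bounds give no information. We know of no earlier dimension-free
power improvement in this range for arbitrary densities.

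The proofs in~\cite{eldanlee,lehec16} use the noise only through a lower bound
on the Hessian of the log-density, and that property cannot give our result.
The function $\exp(-\beta(x-s)_+^2/2)$ satisfies such a bound. It lies below
$1$ on a set of Gaussian measure $\eta$, where $\eta\to0$ as $s\to\infty$, and
its total shortfall has order $\eta/\log(1/\eta)$. We show that for an actual
smoothed density the shortfall is at most $\eta^{\kappa-o(1)}$.

Our proofs borrow several ideas. Perturbing F\"ollmer's drift is the method of
Eldan and Lee, and our coordinate-by-coordinate substitute on the cube is in
the spirit of Marton's coupling~\cite{marton}. Polyanskiy, Suresh and
Wu~\cite{psw} used the three-lines theorem to solve extremal problems for noise
operators. Squaring a test function to exploit the positivity of a measure is
classical in the moment problem. In our construction, the sign pattern of a
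linear factor times a square comes from McEliece et al.~\cite{mrrw}. Hermite
polynomials are a standard tool for comparing Gaussian mixtures; see Jung and
Gao~\cite{junggao}.

\section{The Search Framework}

\subsection{The Search Problem}

As in~\cite{fof,futility}, a search problem consists of a search space
$\Omega$, a target $t\subseteq\Omega$, and an information resource $F$, such as
a fitness function. We write $\mu$ for the baseline distribution on $\Omega$
and $p=\mu(t)$ for the baseline probability of success. Fix $\rho\in(0,1)$ and
let $\sigma=\sqrt{1-\rho^2}$. We consider two settings.
\begin{itemize}
\item \emph{Bit-flip mutation.} Here $\Omega=\{-1,1\}^n$ and $\mu$ is uniform.
  Mutation flips each bit independently with probability $\delta=(1-\rho)/2$,
  so that $\sigma=2\sqrt{\delta(1-\delta)}$.
\item \emph{Gaussian mutation.} Here $\Omega=\mathbb{R}^n$ and $\mu$ is
  standard Gaussian. Mutation sends $y$ to $\rho y+\sigma G$ with $G\sim\mu$.
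\end{itemize}
The first setting lies within the finite framework of~\cite{futility}. The
second is its real-coded analogue. Applying the normal distribution function to
each coordinate turns it into search on a cube with a uniform baseline.

In both settings the mutant of $y$ has a density $M(\cdot,y)$ with respect to
$\mu$, and $M(x,y)=M(y,x)$. For a measure $Q$ and a function $g$, write
\[
  KQ(x)=\int M(x,y)\,Q(\dif y),\qquad Kg(x)=\int M(x,y)g(y)\,\mu(\dif y).
\]
Thus $K$ is the Boolean noise operator or the Ornstein--Uhlenbeck operator.

\subsection{The Search Algorithm}

At step $i$, an algorithm uses its history and $F$ to form a distribution $P_i$
from which it draws a query. We call the algorithm \emph{mutating} if each
$P_i$ is obtained by choosing a parent from some distribution $Q_i$ and
mutating it. The $Q_i$ are unrestricted, so they may encode any selection,
crossover, or memory. A random initial population is allowed, since mutation
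preserves $\mu$.

\subsection{Measuring Performance}

Let $F\sim\mathcal{D}$, and let $\overline{P}$ be the expectation of the
average of the $P_i$ over a run. The expected per-query probability of success
is $\overline{P}(t)$, and the bias defined in~\cite{futility} is
$\bias(\mathcal{D},t)=\overline{P}(t)-p$. Let $Q$ be the same average of the
$Q_i$. By linearity, $\overline{P}$ has density $\psi=KQ$, so
\[
  \bias(\mathcal{D},t)=\int_t(\psi-1)\dif\mu .
\]
Every probability measure $Q$ arises in this way, because an algorithm may
simply draw its parents from $Q$.

\section{Main Results}

We first define the quantities of interest, then bound how far negative bias
can be concentrated, and finally give a construction and draw consequences for
targets. All proofs are in the Appendix. Logarithms are natural. The positive
constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\rho$.

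\begin{definition}
(Deficit) For a measure $Q$ of mass at most $1$, the \emph{deficit} and its
\emph{extent} are
\[
  \alpha(Q)=\int(1-KQ)_+\dif\mu,\qquad \eta(Q)=\mu\{KQ<1\}.
\]
\end{definition}

\begin{definition}
(Sacrifice) The \emph{sacrifice} of an algorithm at gain $\varepsilon>0$ is
$\mu\{\psi<1+\varepsilon\}$. Its infimum over all dimensions and all mutating
algorithms is denoted $\eta_{\mathrm{Gauss}}(\varepsilon)$ or
$\eta_{\mathrm{bit}}(\varepsilon)$, according to the setting.
\end{definition}

\begin{definition}
(Mutation Exponents) Let $\kappa=(\artanh\sigma)/\sigma$ and
$\kappa'=1+(\kappa-1)/15$.
\end{definition}

\noindent
When $Q$ is the parent distribution of an algorithm, $\eta$ is the proportion
of the space that it is biased against. The deficit $\alpha$ is its total
negative bias, which by conservation equals its greatest bias toward any
target. Conservation alone gives $\alpha\le\eta$. Both exponents above are
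greater than $1$.

\begin{restatable}[Dispersal of Negative Bias, Gaussian Mutation]{theorem}{gaussthm}
\label{thm:gauss}
Under Gaussian mutation, in every dimension and for every measure $Q$ of mass
at most $1$ with $\eta>0$,
\[
  \alpha\le\eta^{\kappa}\exp\!\big(C(2+\log(1/\eta))^{1/3}\big).
\]
\end{restatable}
\noindent
An algorithm that is biased against only a small region must therefore be
almost unbiased even there. Its average relative loss on that region,
$\alpha/\eta$, is at most $\eta^{\kappa-1-o(1)}$. No regularity is assumed of
$Q$, which may be supported on finitely many points.

\begin{restatable}[Dispersal of Negative Bias, Bit-Flip Mutation]{theorem}{bitthm}
\label{thm:bit}
Under bit-flip mutation, for every $n$ and every measure $Q$ of mass at most
$1$,
\[
  \alpha\le C\eta^{\kappa'}.
\]
\end{restatable}
\noindent
The same phenomenon occurs on bit strings. We have not optimized the factor
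$1/15$ in $\kappa'$, but the next theorem shows that it cannot be raised above
$1$.

\begin{restatable}[Existence of Frugal Algorithms]{theorem}{frugalthm}
\label{thm:frugal}
For all sufficiently small $\varepsilon$, there is a mutating algorithm whose
sacrifice at gain $\varepsilon$ is at most
\[
  \varepsilon^{1/\kappa}\exp\!\big(C\log^{1/3}(1/\varepsilon)\big).
\]
This holds under Gaussian mutation for $n=1$, and under bit-flip mutation for
all $n\ge n_0(\varepsilon,\rho)$. The parent density lies between $1/2$ and
$3$ and depends only on the sum of the coordinates.
\end{restatable}
\noindent
Combining the three theorems answers the question posed in the introduction.

\begin{restatable}[Price of a Near-Universal Gain]{corollary}{pricecor}
\label{cor:price}
As $\varepsilon\to0$,
\[
  \eta_{\mathrm{Gauss}}(\varepsilon)
  =\varepsilon^{\sigma/\artanh\sigma}
   \exp\!\big(O(\log^{1/3}(1/\varepsilon))\big)
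\]
and
\[
  c\,\varepsilon^{1/\kappa'}\le\eta_{\mathrm{bit}}(\varepsilon)
  \le\varepsilon^{1/\kappa-o(1)}.
\]
\end{restatable}
\noindent
In both settings the ratio of sacrifice to gain grows polynomially as the gain
shrinks. Under Gaussian mutation, extra dimensions do not improve the exponent.

\begin{restatable}[Price Under Block Symmetry]{corollary}{blockcor}
\label{cor:block}
Fix $m\ge1$ and split the $n$ bits into $m$ equal blocks. Consider the least
sacrifice among bit-flip algorithms whose density $\psi$ depends only on the
$m$ block sums, and let $\eta_m(\varepsilon)$ be its lower limit as
$n\to\infty$. Then, with constants independent of $m$,
\[
  \eta_m(\varepsilon)=\varepsilon^{1/\kappa}
  \exp\!\big(O(\log^{1/3}(1/\varepsilon))\big)
  \qquad(\varepsilon\to0).
\]
\end{restatable}
\noindent
This covers any mutating algorithm that treats bit positions symmetrically and
is run on fitness functions of the block sums.

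\begin{restatable}[Famine of Applicable Targets Under Mutation]{corollary}{targetcor}
\label{cor:targets}
Let $\tau$ be a nonempty family of $k$-element subsets of $\{-1,1\}^n$, with
$k\ge1$, that is closed under translations (coordinatewise multiplication by a
fixed string). For every bit-flip mutating algorithm, every $\mathcal{D}$, and
every $q_{\mathrm{min}}>0$,
\[
  \frac{|\{t\in\tau\mid\bias(\mathcal{D},t)\ge q_{\mathrm{min}}\}|}{|\tau|}
  \le1-c\left(\frac{q_{\mathrm{min}}}{p+q_{\mathrm{min}}}\right)^{1/\kappa'},
\]
where $p=k/2^n$.
\end{restatable}
\noindent
For the family of all $k$-element sets, the Famine of Applicable
Targets~\cite{futility} is this inequality with $c$ and $\kappa'$ replaced by
$1$. Ours is stronger whenever $q_{\mathrm{min}}/p$ is sufficiently small,
uniformly in $n$ and $k$.

\section{Examples}

\subsection{Genetic Algorithms}

A natural way to confine the loss is to give up a single schema,
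$\{x_1=\dots=x_d=1\}$. Let
\[
  g(y)=\prod_{i=1}^{d}\frac{\rho+y_i}{1+\rho},
  \qquad\text{so that}\qquad
  Kg(x)=\Big(\frac{\rho}{1+\rho}\Big)^{d}\prod_{i=1}^{d}(1+x_i).
\]
Since $|g|\le1$, we may choose parents with density proportional to $1-g$. As
$Kg$ vanishes off the schema, every other point gains at least
$\varepsilon=(\rho/(1+\rho))^d$, and the sacrifice is $2^{-d}$.

At mutation rate $\delta=0.1$ we have $\rho=0.8$, $\sigma=0.6$, and
$\kappa=\frac53\log2$. The schema strategy sacrifices about
$\varepsilon^{0.855}$, while Theorem~\ref{thm:frugal} sacrifices about
$\varepsilon^{0.866}$. The schema strategy is therefore polynomially worse than
optimal, even though it cancels the effect of mutation exactly off the schema.

This example also shows why we hold the mutation rate fixed. At rate
$\delta=1/n$ with $n\ge3$, the schema strategy gains at least
$2^{-d}\big(\frac{n-2}{n-1}\big)^n\ge2^{-d}/8$, so the bound
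of~\cite{futility} is then tight up to a constant factor.

\subsection{Binary Classification}

Let $\Omega$ be the set of labelings of $n$ instances, and for each concept let
the target contain the labelings with less than $10\%$ error. These targets are
closed under translations. Suppose that a learner flips each predicted label
independently with probability $\delta$ before releasing it, as in randomized
response. This learner is mutating. By Corollary~\ref{cor:targets}, for any
fixed distribution over training sets and any $\varepsilon\le1$, it fails to
beat random labeling by a factor $1+\varepsilon$ on at least a proportion
$c\,\varepsilon^{1/\kappa'}$ of concepts, however large $n$ may be.

\section{Conclusion}

Conservation of bias fixes the total loss that an algorithm must accept, and
mutation limits how tightly that loss can be concentrated. A gain of
$\varepsilon$ on almost all of the space requires a sacrifice of
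$\varepsilon^{\sigma/\artanh\sigma+o(1)}$ under Gaussian mutation, and likewise
for block-symmetric searches on long bit strings. For unrestricted searches on
bit strings we have proved a polynomial improvement over the conservation
bound. Whether the Gaussian exponent is exact there as well remains open.

\section{Appendix: Proofs}

To prove Theorems~\ref{thm:gauss} and~\ref{thm:bit}, we sample a point in
proportion to its deficit and move it along a path through more typical
regions, where $1-KQ$ must be very small. Analyticity then bounds the deficit
at the starting point. The first lemma supplies the complex parameters along
which we move.

\begin{lemma}[Moments of the Test Curve]
\label{lem:curve}
Let $r>0$ and $0<a<1$. Let $\omega$ be harmonic measure at the point $ar$ for
the strip $0<\re w<r$, whose sides are $\Gamma_0=\{\re w=0\}$ and
$\Gamma_1=\{\re w=r\}$. Define
\[
  b(w)=1-\frac{\cosh w}{\cosh ar},\qquad T=\tanh^2r,\qquad
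  \Delta=\frac{\tanh ar}{\tanh r}-a>0,
\]
and $I_j=\int_{\Gamma_j}|b|^2\dif\omega$. Then $b$ is bounded on the strip,
$b(ar)=0$, $b(\Gamma_0)\subseteq[0,2]$, $\omega(\Gamma_1)=a$, and
\[
  \int_{\Gamma_0}b\dif\omega=\Delta,\qquad (1+T)I_0+(1-T)I_1=2T\Delta .
\]
\end{lemma}

\begin{proof}
Only the last two identities need proof. Write $b=b_1+ib_2$ and
$\theta=\im w$. Applying the Poisson formula to the bounded harmonic function
$\re\sinh(jw)$ gives
\[
  \int_{\Gamma_1}\cos(j\theta)\dif\omega=\frac{\sinh(jar)}{\sinh(jr)},
  \qquad j=1,2.
\]
On $\Gamma_1$ we have
\[
  1-b_1=\frac{\cosh r}{\cosh ar}\cos\theta,\qquad
  (1-b_1)^2-\frac{b_2^2}{T}=\frac{\cosh^2r}{\cosh^2ar}\cos2\theta ,
\]
so both functions have integral $\tanh(ar)/\tanh r=a+\Delta$ over $\Gamma_1$.
The first gives $\int_{\Gamma_1}b_1\dif\omega=-\Delta$. Since
$\int b\dif\omega=0$, it follows that $\int_{\Gamma_0}b\dif\omega=\Delta$.

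Put $J=\int_{\Gamma_1}b_1^2\dif\omega$. From $\int b^2\dif\omega=0$ we get
$\int_{\Gamma_1}b_2^2\dif\omega=I_0+J$, and so $I_1=I_0+2J$. The second
function now gives $a+2\Delta+J-(I_0+J)/T=a+\Delta$, that is,
$I_0+(1-T)J=T\Delta$. Substituting $J=(I_1-I_0)/2$ finishes the proof.
\end{proof}

We use the following notation through the proof of Theorem~\ref{thm:bit}. Let
$Q$ have mass at most $1$, and assume $\alpha>0$, since otherwise there is
nothing to prove. Put
\[
  u=1-KQ,\qquad \nu=\frac{u_+}{\alpha}\,\mu,\qquad
  H=\int\log\frac{u}{\alpha}\dif\nu .
\]
Because $\int u\dif\mu\ge0$, we have $\|u\|_{L^1(\mu)}\le2\alpha$. The relative
entropy $H$ is finite since $u\le1$. As $\nu$ lives on a set of measure $\eta$,
Jensen's inequality gives $H\ge\log(1/\eta)$. For $x\in\Omega$, let
$\mu_x=M(x,\cdot)\mu$ and $Q_x=M(x,\cdot)Q$, so that $u(x)$ is the total mass
of $\mu_x-Q_x$.

\begin{lemma}[One-Sided Interpolation]
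\label{lem:interp}
Suppose that one probability space carries a point $X\sim\nu$, integrable real
variables $\Lambda_1,\Lambda_2,\Lambda_3$, and a random function $h_s(y)$ of
$s\in\mathbb{C}$ and $y\in\Omega$. Put $\Lambda_0=\log(u(X)/\alpha)$ and
\[
  \Lambda(s)=\Lambda_0-\Lambda_1s+\Lambda_2s^2,\qquad
  D(s,s')=\int h_sh_{s'}\dif(\mu_X-Q_X).
\]
Assume the following.
\begin{enumerate}
\item[(i)] $h_s(y)$ is entire in $s$ and real for real $s$, with $h_0=1$. The
  supremum of $|h_s|$ over any bounded set of $s$ lies in $L^2(\mu_X+Q_X)$.
\item[(ii)] $\int|h_s|^2\dif\mu_X\le e^{\Lambda_3|s|^2}$ for all
  $s\in\mathbb{C}$.
\item[(iii)] $\E\big[|D(s,s')|e^{-(\Lambda(s)+\Lambda(s'))/2}\big]\le2\alpha$
  for all $s,s'\in[0,2]$.
\end{enumerate}
Then, for all $r$ and $a$ as in Lemma~\ref{lem:curve},
\[
  a\log(1/\alpha)\ge
  aH+\Delta\,\E\Lambda_1-I_0\,\E\Lambda_2-I_1\,\E\Lambda_3-6 .
\]
\end{lemma}

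\begin{proof}
Write $\widetilde D(s,s')=\alpha^{-1}|D(s,s')|e^{-(\Lambda(s)+\Lambda(s'))/2}$
and
\[
  \Xi=2\int_{\Gamma_0}\widetilde D(b,0)\dif\omega
   +\iint_{\Gamma_0\times\Gamma_0}\widetilde D(b(w),b(w'))
    \dif\omega(w)\dif\omega(w').
\]
By (iii), $\E\Xi\le6$. Fix an outcome with $\Xi<\infty$ and let
$\lambda=1/(2+2\Xi)$. Let $U$ be the bounded harmonic function on the strip
with boundary values
\[
  \log\lambda+\tfrac12\big(\Lambda_0-\Lambda(b)\big)\ \text{ on }\Gamma_0,
  \qquad
  \tfrac12\big(\log R-\Lambda_3|b|^2\big)\ \text{ on }\Gamma_1,
\]
where $R>0$ is chosen to make $U(ar)=0$. By Lemma~\ref{lem:curve}, this means
\begin{equation}
\label{eq:R}
  a\log R=-\Delta\Lambda_1+I_0\Lambda_2+I_1\Lambda_3+2(1-a)\log(1/\lambda).
\end{equation}
Let $G$ be the bounded analytic function with $|G|=e^U$ and $G(ar)=1$, and
define
\[
  q_j(y)=\int_{\Gamma_j}G(w)\,h_{b(w)}(y)\dif\omega(w),\qquad j=0,1.
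\]
The Poisson formula gives $q_0+q_1=G(ar)h_0=1$. Hence
\[
  1=|q_1|^2+\big(2\re q_0-|q_0|^2\big).
\]

Integrate this identity against $\mu_X-Q_X$. The left side gives $u(X)$.
Because $Q_X$ is a positive measure, the first term on the right contributes at
most $\int|q_1|^2\dif\mu_X$. By (ii) and Minkowski's inequality, this is at
most $R$. For the remaining terms, we use
$|G|=\lambda e^{(\Lambda_0-\Lambda(b))/2}$ on $\Gamma_0$ and $\lambda\le1$. By
Fubini's theorem, they contribute at most
\[
  \lambda e^{\Lambda_0}\alpha\,\Xi=\lambda\,\Xi\,u(X)\le u(X)/2 .
\]
Thus $R\ge u(X)/2=\alpha e^{\Lambda_0}/2$. Inserting this in~\eqref{eq:R},
\[
  a\log(1/\alpha)\ge a\Lambda_0+\Delta\Lambda_1-I_0\Lambda_2-I_1\Lambda_3
  -a\log2-2(1-a)\log(2+2\Xi).
\]
Take expectations, using $\E\Lambda_0=H$, $\E\log(2+2\Xi)\le\log14$, and
$2\log14<6$.
\end{proof}

Below, $\phi_\beta$ denotes the centered Gaussian density with variance $\beta$
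in each coordinate.

\gaussthm*
\begin{proof}
Here $M(x,y)=\phi_{\sigma^2}(y-\rho x)/\phi_1(y)\le\sigma^{-n}e^{|x|^2/2}$, so
$u$ is finite and continuous.

We apply F\"ollmer's theorem~\cite[Theorem~2]{lehec13} to Wiener measure
reweighted by $u_+/\alpha$ at time $1$. It provides a Brownian motion $B$ and
an adapted process $v$ such that, with
\[
  V=\int_0^1v_t\dif t,\qquad S=\int_0^1|v_t|^2\dif t,
\]
the point $X=B_1+V$ has law $\nu$ and $\E S=2H$. Let
$N=\int_0^1\langle v_t,\dif B_t\rangle$. Then $\E N=0$ and $|V|^2\le S$. For
every real $z$ and every continuous $f\ge0$,
\begin{equation}
\label{eq:girsanov}
  \E\big[f(B_1+zV)\,e^{-zN-z^2S/2}\big]\le\int f\dif\mu .
\end{equation}
Indeed, Girsanov's theorem gives equality if the drift is switched off when
$\int|v_t|^2\dif t$ reaches a fixed level, and Fatou's lemma lets that level
tend to infinity.

Taking $z=1$ and $f=u_+/\alpha$ shows that $\E e^{\Lambda_0-N-S/2}\le1$. The
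exponent has mean $H-H=0$, so the equality case of Jensen's inequality gives
$\Lambda_0=N+S/2$ almost surely.

Define
\[
  \xi(y)=-\frac{\rho\langle V,y-\rho X\rangle}{2\sigma^2},\qquad
  \Lambda_3=\frac{\rho^2|V|^2}{4\sigma^2},\qquad
  h_s=e^{s\xi-s^2\Lambda_3/2}.
\]
Under $\mu_X$, the function $\xi$ is a centered Gaussian of variance
$\Lambda_3$, so (ii) holds with equality. Direct calculation gives, for real
$s$ and $s'$,
\[
  h_s(y)M(X,y)=M(X-sV/2,\,y),\qquad h_sh_{s'}=e^{ss'\Lambda_3}h_{s+s'} .
\]
The first identity shows that $\xi$ has all exponential moments under
$\mu_X+Q_X$, which gives (i). With $\bar s=(s+s')/2$, the two identities give
\[
  D(s,s')=e^{ss'\Lambda_3}\,u\big(B_1+(1-\bar s)V\big).
\]
Choose $\Lambda_1=N+S$ and $\Lambda_2=S/2+\Lambda_3$, so that
\[
  \Lambda(s)=(1-s)N+(1-s)^2S/2+s^2\Lambda_3 .
\]
By convexity of the square,
\[
  \tfrac12\big(\Lambda(s)+\Lambda(s')\big)
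  \ge(1-\bar s)N+(1-\bar s)^2S/2+ss'\Lambda_3 ,
\]
and (iii) follows from~\eqref{eq:girsanov} with $f=|u|$ and $z=1-\bar s$.

Now take $r=\artanh\sigma$, so that $T=\sigma^2$. Then
\[
  \E\Lambda_1=2H,\qquad \E\Lambda_2\le\frac{1+T}{2T}H,\qquad
  \E\Lambda_3\le\frac{1-T}{2T}H .
\]
By Lemma~\ref{lem:curve}, $I_0\E\Lambda_2+I_1\E\Lambda_3\le\Delta H$. Writing
$L=\log(1/\eta)$, Lemma~\ref{lem:interp} yields
\[
  a\log(1/\alpha)\ge(a+\Delta)H-6\ge\frac{\tanh ar}{\sigma}L-6 .
\]
Since $\tanh x\ge x-x^3/3$ for $x\ge0$ and $r/\sigma=\kappa$,
\[
  \log(1/\alpha)\ge\kappa L-\tfrac13\kappa r^2a^2L-6/a .
\]
Taking $a=(2+L)^{-1/3}$ proves the theorem with $C=6+\kappa r^2/3$.
\end{proof}

\bitthm*
\begin{proof}
Let $\gamma=\delta(1-\delta)=\sigma^2/4$ and $X\sim\nu$. Define
$v_i(x)=\E[X_i\mid X_1=x_1,\dots,X_{i-1}=x_{i-1}]$, with value $0$ on null
histories. Then $\nu(x)=2^{-n}\prod_i(1+v_ix_i)$. Put $W=\E\sum_iv_i^2$.
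Conditioning on the earlier coordinates and expanding the logarithm,
\begin{equation}
\label{eq:HW}
  H=\sum_i\E\sum_{j\ge1}\frac{v_i^{2j}}{2j(2j-1)}\le W\log2 .
\end{equation}
Call coordinate $i$ \emph{favored} at $x$ if $v_ix_i>0$, and \emph{unfavored}
if $v_ix_i<0$.

\smallskip\noindent\emph{The test functions.}
Here $M(x,y)=\prod_i(1+\rho x_iy_i)$. Given $X=x$, let
\[
  \xi_i(y)=\frac{1-\rho x_iy_i}{1+\rho x_iy_i}-1,\qquad
  h_s=\prod_{i\text{ favored}}\Big(1+\frac{s\gamma|v_i|}{4}\,\xi_i\Big).
\]
Condition (i) is clear. Multiplying $M(x,y)$ by $1+\xi_i(y)$ has the effect of
flipping $x_i$. Under $\mu_x$ the $\xi_i$ are independent with mean zero, and
checking their two values shows that
\begin{equation}
\label{eq:xi}
  \xi_i^2=(\rho^2/\gamma)(1+\xi_i).
\end{equation}
Each therefore has variance $\rho^2/\gamma$, and (ii) holds with
$\Lambda_3=\frac{\rho^2\gamma}{16}\sum_iv_i^2$.

\smallskip\noindent\emph{Condition (iii).}
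Fix $s,s'\in[0,2]$, and for every $i$ put
\[
  z_i=\frac{(s+s')|v_i|}{4}\in[0,1],\qquad A_i=1-\gamma z_i,\qquad
  B_i=\gamma z_i+\frac{\rho^2\gamma\,ss'v_i^2}{16}.
\]
Then $0\le B_i\le\gamma z_i(1+\rho^2z_i/4)$. Since
$\gamma(2+\rho^2/4)\le1/2$, we have $A_i-B_i\ge1-z_i/2\ge1/(1+z_i)$. Therefore
\begin{equation}
\label{eq:AB}
  \log A_i\le-\gamma z_i,\qquad
  \log\frac{A_i}{A_i-B_i}\le\frac{B_i}{A_i-B_i}
  \le\gamma z_i+\tfrac32\gamma z_i^2 .
\end{equation}
By~\eqref{eq:xi}, $h_sh_{s'}=\prod_{i\text{ favored}}(A_i+B_i(1+\xi_i))$. Hence
\[
  D(s,s')=\sum_{x'}\Phi(x,x')u(x'),
\]
where $\Phi(x,x')\ge0$ is a product over coordinates. A favored coordinate
contributes $A_i$ if $x_i'=x_i$ and $B_i$ otherwise. Any other coordinate
contributes $1$ if $x_i'=x_i$ and $0$ otherwise. Define
\[
  \Pi(x)=\prod_{i\text{ favored}}A_i
         \prod_{i\text{ unfavored}}\frac{A_i}{A_i-B_i}.
\]

We claim that $\sum_x\Phi(x,x')/\Pi(x)=1$ for every $x'$. Sum over
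$x_n,x_{n-1},\dots,x_1$ in that order, noting that $v_i$, $A_i$ and $B_i$
depend only on earlier coordinates. The sum over $x_i$ of the $i$th factor is
$1$ if $v_i=0$, is $A_i/A_i=1$ if $v_ix_i'>0$, and is
$B_i/A_i+(A_i-B_i)/A_i=1$ if $v_ix_i'<0$. This proves the claim. As
$\nu(x)e^{-\Lambda_0}=2^{-n}$ on the support of $\nu$, we obtain
\[
  \E\big[|D(s,s')|\,e^{-\Lambda_0}/\Pi(X)\big]
  \le2^{-n}\sum_{x'}|u(x')|\le2\alpha .
\]
Choose
\[
  \Lambda_1=\frac{\gamma}{2}\sum_iv_iX_i,\qquad
  \Lambda_2=\frac{3\gamma}{8}\sum_{i\text{ unfavored}}v_i^2 .
\]
By~\eqref{eq:AB} and $z_i^2\le(s^2+s'^2)v_i^2/8$, we have
$\Lambda_0+\log\Pi(X)\le\frac12(\Lambda(s)+\Lambda(s'))$. This gives (iii).

\smallskip\noindent\emph{The exponent.}
Given the earlier coordinates, $i$ is unfavored with probability at most $1/2$.
Thus
\[
  \E\Lambda_1=\frac{\gamma W}{2},\qquad
  \E\Lambda_2\le\frac{3\gamma W}{16},\qquad
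  \E\Lambda_3=\frac{\rho^2\gamma W}{16}.
\]
This time choose $r$ so that $T=1-\rho^2/2$. Since $T\ge1/2$,
Lemma~\ref{lem:curve} gives
\[
  3I_0+\rho^2I_1\le2(1+T)I_0+2(1-T)I_1=4T\Delta .
\]
By Lemma~\ref{lem:interp} and~\eqref{eq:HW},
\[
  \log(1/\alpha)\ge H+\frac{\gamma W(2-T)}{4}\cdot\frac{\Delta}{a}-\frac6a
  \ge H\Big(1+\frac{\sigma^2(2-T)}{16\log2}\cdot\frac{\Delta}{a}\Big)-\frac6a .
\]
Let $\Theta(z)=\sum_{j\ge0}z^j/(2j+3)$, so that
$\kappa-1=\sigma^2\Theta(\sigma^2)$. As $a\to0$, we have
$\Delta/a\to r/\tanh r-1=T\Theta(T)$. Since $T\ge\sigma^2$ and
$T(2-T)\ge3/4$, the coefficient of $H$ has limit at least
\[
  1+\frac{3(\kappa-1)}{64\log2}>\kappa' .
\]
Fix $a$, depending only on $\rho$, for which the coefficient is at least
$\kappa'$. Since $H\ge\log(1/\eta)$, the theorem follows with $C=e^{6/a}$.
\end{proof}

\frugalthm*
\begin{proof}
Begin with Gaussian mutation on $\mathbb{R}$, and let $r=\artanh\sigma$. We
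construct a bounded function $g$ with positive mean such that $Kg\le0$ outside
a distant half-line.

\smallskip\noindent\emph{Undoing the mutation.}
Let $\chi_j$ be the orthonormal Hermite polynomials for $\phi_\sigma$, the
density of \emph{variance} $\sigma$. They satisfy
\[
  x\chi_j=\sqrt\sigma\big(\sqrt{j+1}\,\chi_{j+1}+\sqrt j\,\chi_{j-1}\big),
  \qquad
  \sum_{j\ge0}\chi_j(x)\frac{z^j}{\sqrt{j!}}=e^{zx/\sqrt\sigma-z^2/2}.
\]
Put $\beta=\sigma/(1+\sigma)$, so that $\rho^2\beta+\sigma^2=\sigma$. For
$z,z'\in\mathbb{C}$ and $\zeta=z+z'$, define
\[
  g_{z,z'}(y)=e^{zz'}\,\frac{\phi_\beta(y-\sqrt\sigma\,\zeta/\rho)}{\phi_1(y)}.
\]
Since $\phi_1(x)Kg(x)=\int g(y)\phi_1(y)\phi_{\sigma^2}(x-\rho y)\dif y$, a
Gaussian integral gives
\[
  \phi_1(x)Kg_{z,z'}(x)=e^{zz'}\phi_\sigma(x-\sqrt\sigma\,\zeta)
  =\phi_\sigma(x)\sum_{i,j}\chi_i(x)\chi_j(x)\frac{z^iz'^j}{\sqrt{i!\,j!}} .
\]
Let $g_{ij}$ be $\sqrt{i!\,j!}$ times the coefficient of $z^iz'^j$ in
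$g_{z,z'}$. It is a polynomial times the decaying Gaussian $\phi_\beta/\phi_1$,
and $Kg_{ij}=\chi_i\chi_j\phi_\sigma/\phi_1$.

Maximizing a quadratic in $y$ shows that
\[
  \|g_{z,z'}\|_\infty=\beta^{-1/2}
  \exp\Big(\re(zz')+\frac{\sigma(\re\zeta)^2+(\im\zeta)^2}{2(1-\sigma)}\Big).
\]
If $|z|=|z'|=R$, then
$(\im\zeta)^2\le|z-\overline{z'}|^2=2R^2-2\re(zz')$. The exponent is therefore
at most
\[
  R^2+\frac{\sigma|\zeta|^2}{2(1-\sigma)}
  \le R^2\,\frac{1+\sigma}{1-\sigma}=R^2e^{2r}.
\]
Let $d$ be a large integer and $\ell=\lceil d^{1/3}\rceil$. Cauchy's estimate
with $R^2=de^{-2r}$ gives, for $d\le i,j\le d+\ell+1$,
\begin{equation}
\label{eq:gij}
  \|g_{ij}\|_\infty\le\beta^{-1/2}
  \sqrt{\frac{i!\,e^d}{d^i}\cdot\frac{j!\,e^d}{d^j}}\;e^{r(i+j)}
  \le\exp\big(2rd+O(d^{1/3})\big),
\end{equation}
because $i!\,e^d/d^i=O(\sqrt d)$ in this range by Stirling's formula.

\smallskip\noindent\emph{Arranging the signs.}
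Let $c_j=\sqrt{2/(\ell+1)}\,\sin\frac{\pi j}{\ell+1}$ and
$\chi=\sum_{j=1}^{\ell}c_j\chi_{d+j}$. Then $\int\chi^2\phi_\sigma=1$, and the
recurrence gives
\[
  \int x\chi^2\phi_\sigma
  =2\sqrt\sigma\sum_{j=1}^{\ell-1}c_jc_{j+1}\sqrt{d+j+1}
  \ge2\sqrt{\sigma d}\,\cos\frac{\pi}{\ell+1}.
\]
Let $x_0$ be the last expression minus $d^{-1/2}$, so that
$x_0^2/2=2\sigma d-O(d^{1/3})$. The function
\[
  (x-x_0)\,\chi(x)^2\,\phi_\sigma(x)/\phi_1(x)
\]
is nonpositive for $x\le x_0$ and has $\mu$-mean at least $d^{-1/2}$. By the
recurrence, it is a combination of $O(\ell^2)$ functions $Kg_{ij}$ covered
by~\eqref{eq:gij}, with coefficients $O(\sqrt d)$. Take the same combination of
the $g_{ij}$ and rescale it to obtain $g$ with $\|g\|_\infty=1/2$. Since $K$
preserves means,
\[
  Kg\le0\ \text{ on }(-\infty,x_0],\qquad
  \bar g:=\int g\dif\mu\ge\exp\big(-2rd-Cd^{1/3}\big).
\]

Choose the largest $d$ for which this lower bound is at least $2\varepsilon$.
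Then $2rd=\log(1/\varepsilon)-O(\log^{1/3}(1/\varepsilon))$. The parent density
$(1-g)/(1-\bar g)$ lies in $[1/2,3]$ and gives $\psi\ge1+2\varepsilon$ on
$(-\infty,x_0]$. The rest of the line has measure at most
\[
  e^{-x_0^2/2}
  =\varepsilon^{\sigma/r}\exp\big(O(\log^{1/3}(1/\varepsilon))\big),
\]
as required.

\smallskip\noindent\emph{Bit strings.}
Keep $g$ fixed, and put $Z(x)=n^{-1/2}\sum_ix_i$ and $g_n=g\circ Z$. If $y$ is
the mutant of $x$, then $Z(y)-\rho Z(x)$ is a sum of independent centered
terms, each bounded by $2/\sqrt n$, with total variance $\sigma^2$. As $g$ is
bounded and Lipschitz, the central limit theorem gives
\[
  \max_x|Kg_n(x)-(Kg)(Z(x))|\to0,\qquad \int g_n\dif\mu\to\bar g ,
\]
where $Kg$ still refers to Gaussian mutation. For large $n$, the parent density
proportional to $1-g_n$ therefore gives $\psi\ge1+\varepsilon$ on
$\{Z\le x_0\}$. By Hoeffding's inequality, $\mu\{Z>x_0\}\le e^{-x_0^2/2}$.
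\end{proof}

\pricecor*
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:frugal}. For the lower bounds,
let $Q$ have mass at most $1$, let $\varepsilon\le1$, and put
$Q'=Q/(1+\varepsilon)$. Then
\[
  \eta(Q')=\mu\{KQ<1+\varepsilon\},\qquad
  \alpha(Q')\ge\int(1-KQ')\dif\mu\ge\varepsilon/2 .
\]
Theorem~\ref{thm:bit} gives the bit-flip bound. With $L=\log(1/\eta(Q'))$,
Theorem~\ref{thm:gauss} gives $\kappa L-C(2+L)^{1/3}\le\log(2/\varepsilon)$.
Hence $L=O(\log(1/\varepsilon))$, and then
$L\le\kappa^{-1}\log(1/\varepsilon)+O(\log^{1/3}(1/\varepsilon))$.
\end{proof}

\blockcor*
\begin{proof}
The upper bound follows from Theorem~\ref{thm:frugal}. For the lower bound, let
$Z(x)\in\mathbb{R}^m$ be the vector of block sums divided by $\sqrt{n/m}$. Take
block-symmetric densities $\psi_n=KQ_n$, along a subsequence of $n$, whose
sacrifices tend to $\eta_m(\varepsilon)$. The value of $\psi_n$ on $\{Z=z\}$ is
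\[
  \int\frac{\Pr(\text{the mutant of }y\text{ has }Z=z)}{\mu\{Z=z\}}
  \,Q_n(\dif y).
\]
By the local limit theorem for sums of independent Bernoulli variables, the
integrand differs from $\phi_{\sigma^2}(z-\rho Z(y))/\phi_1(z)$ by $o(1)$,
uniformly in $y$ and in lattice points $z$ from any bounded set.

Pass to a subsequence along which the law of $Z$ under $Q_n$ converges vaguely
to a measure $Q_\infty$ on $\mathbb{R}^m$ of mass at most $1$. The Gaussian
kernel is continuous and vanishes as its second argument tends to infinity. So
the values of $\psi_n$ approach those of the Gaussian smoothing $KQ_\infty$,
uniformly on bounded sets. By the central limit theorem, the open set
$\{KQ_\infty<1+\varepsilon\}$ has Gaussian measure at most
$\eta_m(\varepsilon)$. The Gaussian lower bound in the proof of
Corollary~\ref{cor:price} applies to $Q_\infty$ and does not depend on $m$.
\end{proof}

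\targetcor*
\begin{proof}
Fix $t\in\tau$, and write $xt$ for its translate by $x$. Since
$M(xw,y)=M(x,wy)$,
\[
  \frac{\overline{P}(xt)}{p}=\frac1k\sum_{w\in t}\psi(xw)=KQ_t(x),
\]
where the probability measure $Q_t$ is the average of the translates of $Q$ by
the elements of $t$. Let $Q'=pQ_t/(p+q_{\mathrm{min}})$. Then
$\bias(\mathcal{D},xt)<q_{\mathrm{min}}$ exactly when $KQ'(x)<1$, and
$\alpha(Q')\ge q_{\mathrm{min}}/(p+q_{\mathrm{min}})$. By
Theorem~\ref{thm:bit},
\[
  \mu\{x\mid\bias(\mathcal{D},xt)<q_{\mathrm{min}}\}
  \ge c\left(\frac{q_{\mathrm{min}}}{p+q_{\mathrm{min}}}\right)^{1/\kappa'}.
\]
If $t$ is uniform on $\tau$ and $x\sim\mu$ is independent of it, then $xt$ is
uniform on $\tau$. Averaging over $t$ completes the proof.
\end{proof}

\end{document}
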